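# Multiobjective Duality for Convex-Linear Problems with Arbitrary Right-Hand Side and Signed Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Wanka and Boţ attached a conjugate dual to the problem of minimizing several convex functions subject to $x\in K_0$, $Ax+b\in-K_1$. They proved strong duality at properly efficient solutions under a Slater condition and the hypothesis $b\ne0$. We extend their theorem to every $b$, and we allow sign restrictions on each individual multiplier.

The exact partner of the dual is a problem in which each objective may rescale the decision vector. This is the original problem in the case of Wanka and Boţ, but in general it is nonconvex. Under a regularity condition implied by theirs, strong duality holds precisely at its locally properly efficient solutions. For feasible polyhedral data the two problems have the same efficient values. A converse theorem is proved for closed, level-bounded objectives when $b=0$ or all multipliers are signed.

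For the original problem with $b=0$, where strong duality can fail, this gives an exact criterion and two sufficient conditions. For rational piecewise linear data, deciding whether the original pair has a common value takes polynomial time if $b\neq0$ and is $\exists\mathbb R$-complete if $b=0$.

**Key words** multiobjective duality – conjugate duality – proper efficiency – homogeneous constraints – optimality conditions

## 1 Introduction

Duality for several linear objectives goes back to Gale, Kuhn and Tucker [11] and to Isermann [14]. Wanka and Boţ [17] treated convex objectives $f_1,\dots,f_m$ under linear cone constraints, using the dual objectives $-f_i^*(p_i)-\delta_i^Tb$. Their main result [17, Theorem 4] assumes a Slater condition and $b\ne0$. It assigns to every properly efficient solution an efficient dual solution with the same value.

Later work has addressed each of these restrictions. Slater's condition can be replaced by a closed cone condition (cf. [5], [2]), and in conic programming it can be avoided by enlarging the dual (cf. Liu and Pataki [15]). Efficient points that are not proper are described by sequences of weights (cf. Che, Kim, Kojima and Ryan [6]).

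The failure at $b=0$ occurs already for linear problems. It has been circumvented by passing to another dual, either a set-valued one (cf. Hamel et al. [13]) or one with an additional vector variable in the objective (cf. [4], [2], [3]). These results do not say what the dual of [17] computes when $b=0$, or at which points it remains exact. We know of no earlier answer to these questions for convex objectives.

Here we keep the dual of [17]. We also admit restrictions $\delta_i\in-K_2^*$ on the individual multipliers, where $K_2$ is any closed convex subcone of the constraint cone $K_1$. The choice $K_2=\{0\}$ imposes nothing, while $K_2=K_1$ gives each $\delta_i$ the sign of an ordinary Lagrange multiplier.

Our main result, Theorem 3, is a strong duality theorem for all $b$ and all $K_2$, under a regularity condition implied by the Slater condition of [17]. Its primal problem evaluates $f_i$ at $x/s_i$, with a separate scale $s_i>0$ for each objective. For $b\ne0$ and $K_2=\{0\}$ the constraints force the scales to agree, and [17, Theorem 4] is recovered. For $b=0$ the scales are free, and the theorem reaches efficient points that minimize no weighted sum. Theorems 4 and 5 give converse statements under additional assumptions. Sections 6 and 7 draw the consequences for the original problem, for which $b\neq0$ cannot simply be deleted.

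Two ideas are borrowed. The scalarization is Dinkelbach's [7], a standard tool in fractional programming; for multiobjective fractional duality see Egudo [8]. The optimality conditions for $b=0$ have the form of a Lindahl equilibrium (cf. Foley [10], Elliott and Golub [9]), and the proof of Theorem 7 adapts the fixed point method of equilibrium theory.

## 2 Problem formulation

Let $K_0\subseteq\mathbb R^n$ and $K_2\subseteq K_1\subseteq\mathbb R^l$ be closed convex cones, $A$ an $l\times n$ matrix and $b\in\mathbb R^l$. Let $f_1,\dots,f_m$ be proper convex functions on $\mathbb R^n$, with conjugates $f_i^*$. We write $K^*$ for the dual cone of $K$, $\mathbf 1=(1,\dots,1)^T$, and $\Delta$ for the unit simplex of $\mathbb R^m$. Both $\le$ and $<$ are understood in every component.

The original problem is

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ F(x)=(f_1(x),\dots,f_m(x))^T,\qquad \mathcal A=\{x\in K_0: Ax+b\in-K_1\}.$$

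We associate with it the *scaled problem*

$$(\tilde P)\qquad \operatorname*{v-min}_{(x,s)\in\mathcal C}\ \tilde F(x,s)=(f_1(x/s_1),\dots,f_m(x/s_m))^T,$$

$$\mathcal C=\{(x,s)\in K_0\times\mathbb R^m:\ s>0,\ \exists z\in K_1 \text{ with } Ax+z+s_ib\in-K_2\text{ for all } i\}.$$

The set $\mathcal C$ is convex and invariant under positive scaling. If $(x,s)\in\mathcal C$, then every $x/s_i$ lies in $\mathcal A$. If $x\in\mathcal A$, then $(x,\mathbf 1)\in\mathcal C$. Thus $(\tilde P)$ is a relaxation of $(P)$.

*Remark 1*

(a) On $\mathcal C$ we have $(s_i-s_j)b\in\operatorname{span}K_2$. If $b\notin\operatorname{span}K_2$, all scales therefore agree, and $(\tilde P)$ is $(P)$ written in homogeneous coordinates.

(b) If $b=0$ or $K_2=K_1$, then $\mathcal C=\{(x,s):s>0,\ x/s_i\in\mathcal A\text{ for all }i\}$. The objectives share a ray, and each chooses its own feasible point on it. We call this the *ray case*.

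Efficiency always means Pareto efficiency, and all solution concepts refer to points with finite objective values.

**Definition 1** *A point $\bar x\in\mathcal A$ is properly efficient for $(P)$ if it minimizes $\lambda^TF$ over $\mathcal A$ for some $\lambda>0$.*

This is the notion of [17]. For $(\tilde P)$ we use a local form of Geoffrion's bounded trade-offs [12]. Put $t^+=\max\{t,0\}$.

**Definition 2** *A point $(\bar x,\bar s)\in\mathcal C$ is locally properly efficient for $(\tilde P)$ if there are $M>0$ and a neighbourhood $U$ of this point such that every finite vector $u=\tilde F(x,s)-\tilde F(\bar x,\bar s)$ with $(x,s)\in\mathcal C\cap U$ satisfies*

$$-u_i\le M\max_j u_j^+,\qquad i=1,\dots,m. \tag{1}$$

Note that $\mu^Tu\ge0$ with $\mu>0$ implies (1) with $M=\sum_j\mu_j/\min_j\mu_j$.

## 3 The dual of the scalarized problem

The Slater condition of [17] reads as follows.

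**(S)** There is $x'\in K_0\cap\operatorname{int}\bigcap_i\operatorname{dom}f_i$ with $Ax'+b\in-\operatorname{int}K_1$.

We need less. The data are called *regular* if the next two conditions hold.

**(A1)** Whenever $q^Tx+\sigma^Ts\ge0$ on $\mathcal C$, there are $\gamma_1,\dots,\gamma_m\in-K_2^*$ with

$$\sum_i\gamma_i\in-K_1^*,\qquad q-A^T\sum_i\gamma_i\in K_0^*,\qquad \sigma_i\ge\gamma_i^Tb\quad(i=1,\dots,m).$$

**(A2)** There is $(x',s')\in\operatorname{ri}\mathcal C$ with $x'/s_i'\in\operatorname{ri}\operatorname{dom}f_i$ for all $i$.

For $b\ne0$ and $K_2=\{0\}$, condition (A1) says that every linear inequality valid on $\mathcal A$ has a Lagrange multiplier. For $\mathcal A\neq\emptyset$ this is the closed cone condition of [5].

The data are called *polyhedral* if the three cones and all $f_i$ are polyhedral and $\tilde F$ is finite somewhere on $\mathcal C$.

**Lemma 1** *Condition (S) implies regularity, for every $b$ and $K_2$. Polyhedral data satisfy (A1).*

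*Proof* Assume (S). The pairs $(x,s)$ with $s>0$ and $x/s_i\in\operatorname{int}\operatorname{dom}f_i$ for all $i$ form an open set containing $(x',\mathbf 1)\in\mathcal C$. This set meets $\operatorname{ri}\mathcal C$, which gives (A2).

In the variables $(x,z,s,w_1,\dots,w_m)$ consider the cone $\mathcal K=K_0\times K_1\times\mathbb R^m_+\times K_2^m$ and the subspace $L$ given by $Ax+z+s_ib+w_i=0$, $i=1,\dots,m$. Choose $x\in\operatorname{ri}K_0$ near $x'$ and $w\in\operatorname{ri}K_2$ near $0$. Put $s=\mathbf 1$, $w_i=w$ and $z=-(Ax+b+w)\in\operatorname{int}K_1$. This is a point of $L\cap\operatorname{ri}\mathcal K$, so

$$(\mathcal K\cap L)^*=\mathcal K^*+L^\perp$$

by [16, Corollary 16.4.2]. For polyhedral cones the same equality is Farkas' lemma.

In both cases $\mathcal C\ne\emptyset$, so the points with $s>0$ are dense in $\mathcal K\cap L$. An inequality $q^Tx+\sigma^Ts\ge0$ valid on $\mathcal C$ is therefore valid on $\mathcal K\cap L$. Hence there are $\gamma_i$ such that

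$$q^Tx+\sigma^Ts-\sum_i\gamma_i^T(Ax+z+s_ib+w_i)\ge0\quad\text{on }\mathcal K.$$

Reading this on each factor of $\mathcal K$ gives (A1). □

For $y\in\mathbb R^m$ define

$$h_i(x,s)=s_i\big(f_i(x/s_i)-y_i\big)\quad\text{if }s_i>0,\qquad h_i(x,s)=+\infty\quad\text{otherwise}.$$

These functions are proper, convex and positively homogeneous. For $\lambda>0$ the scalarized problem is to minimize $\sum_i\lambda_ih_i$ over $\mathcal C$. Its dual variables are $p=(p_1,\dots,p_m)$ and $\delta=(\delta_1,\dots,\delta_m)$, with $p_i\in\mathbb R^n$ and $\delta_i\in\mathbb R^l$. They range over

$$\mathcal B_\lambda=\Big\{(p,\delta):\ \sum_i\lambda_i\delta_i\in-K_1^*,\ \ \sum_i\lambda_i(p_i-A^T\delta_i)\in K_0^*,\ \ \delta_i\in-K_2^*\text{ for all }i\Big\}.$$

Put $g_i(p,\delta)=-f_i^*(p_i)-\delta_i^Tb$.

Let $(x,s)\in\mathcal C$ with associated $z$, let $(p,\delta)\in\mathcal B_\lambda$, and put $\gamma=\sum_i\lambda_i\delta_i$. Then

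$$\sum_i\lambda_i(p_i^Tx+s_i\delta_i^Tb)=\Big(\sum_i\lambda_ip_i-A^T\gamma\Big)^Tx+(-\gamma)^Tz+\sum_i\lambda_i\delta_i^T(Ax+z+s_ib)\ge0, \tag{2}$$

because each term on the right is nonnegative. Moreover,

$$s_i\big(f_i(x/s_i)-g_i(p,\delta)\big)=s_i\big[f_i(x/s_i)+f_i^*(p_i)-p_i^Tx/s_i\big]+p_i^Tx+s_i\delta_i^Tb. \tag{3}$$

The bracket is nonnegative by Young's inequality. Consequently

$$\sum_i\lambda_is_i\big(f_i(x/s_i)-g_i(p,\delta)\big)\ge0. \tag{4}$$

**Theorem 1** *Let the data be regular or polyhedral, and let $y\in\mathbb R^m$ and $\lambda>0$. Then*

$$\sum_i\lambda_is_i\big(f_i(x/s_i)-y_i\big)\ge0\quad\text{for all }(x,s)\in\mathcal C \tag{5}$$

*if and only if some $(p,\delta)\in\mathcal B_\lambda$ satisfies $g_i(p,\delta)\ge y_i$ for all $i$.*

*Proof* If such a pair exists, (4) gives (5).

Conversely, assume (5), first for regular data. Let $\varphi_0$ be the indicator function of $\mathcal C$ and let $\varphi_i=\lambda_ih_i$, so that $\sum_{i=0}^m\varphi_i\ge0$. By [16, Corollary 6.8.1],

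$$\operatorname{ri}\operatorname{dom}\varphi_i=\{(x,s):s_i>0,\ x/s_i\in\operatorname{ri}\operatorname{dom}f_i\},\qquad i\ge1.$$

By (A2) the relative interiors of the $m+1$ domains have a common point. The formula for the conjugate of a sum [16, Theorem 16.4] yields linear functions $\ell_0,\dots,\ell_m$ with sum zero and $\sum_i\varphi_i^*(\ell_i)\le0$. By homogeneity each $\varphi_i^*$ takes only the values $0$ and $+\infty$. Thus $\ell_i\le\varphi_i$ for all $i$.

For polyhedral data let $\bar h_i$ be the closure of $h_i$. It is polyhedral and sublinear, and it equals $h_i$ where $s_i>0$. Let $\bar{\mathcal C}$ be the polyhedral cone defined like $\mathcal C$, but with $s\ge0$. Fix $(x',s')\in\mathcal C$ with $\tilde F(x',s')$ finite. For $(x,s)\in\bar{\mathcal C}$ and $\varepsilon>0$ we have

$$0\le\sum_i\lambda_ih_i(x+\varepsilon x',s+\varepsilon s')\le\sum_i\lambda_i\bar h_i(x,s)+\varepsilon\sum_i\lambda_ih_i(x',s').$$

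Hence $\sum_i\lambda_i\bar h_i\ge0$ on $\bar{\mathcal C}$, and [16, Theorem 20.1] supplies the $\ell_i$ as before.

For $i\ge1$ the function $\varphi_i$ does not depend on $s_j$, $j\ne i$. We may therefore write $\ell_i(x,s)=\lambda_ip_i^Tx+\sigma_is_i$. Taking $s_i=1$ in $\ell_i\le\varphi_i$ gives

$$-f_i^*(p_i)\ge y_i+\sigma_i/\lambda_i.$$

On $\mathcal C$ we have $\sum_{i\ge1}\ell_i=-\ell_0\ge0$. Apply (A1) with $q=\sum_i\lambda_ip_i$ and put $\delta_i=\gamma_i/\lambda_i$. Then $(p,\delta)\in\mathcal B_\lambda$ and $\sigma_i/\lambda_i\ge\delta_i^Tb$, so $g_i(p,\delta)\ge y_i$. □

## 4 The multiobjective dual problem

The dual problem is

$$(P^*)\qquad\operatorname*{v-max}_{(p,\delta)\in\mathcal B}\ G(p,\delta)=\big(g_1(p,\delta),\dots,g_m(p,\delta)\big)^T,\qquad\mathcal B=\bigcup_{\lambda>0}\mathcal B_\lambda.$$

For $K_2=\{0\}$ it is exactly the dual of [17]. A larger $K_2$ shrinks $\mathcal B$, so that the existence of a dual solution with a given value becomes a stronger statement.

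**Definition 3** *A point $\bar x\in\mathcal A$ is matched if $F(\bar x)=G(p,\delta)$ for some $(p,\delta)\in\mathcal B$.*

In these terms [17, Theorem 4] says that every properly efficient point is matched if (S) holds, $K_2=\{0\}$ and $b\ne0$.

*Example 1* Let $K_0=K_1=\mathbb R^2_+$, $A=-I$ and $b=0$. Consider the location problem with $f_i(x)=\|x-e_i\|$, $i=1,2$, where $e_1,e_2$ are the unit vectors and the norm is Euclidean. For $0<\theta<\pi/2$ put

$$x=(\cos\theta,\sin\theta)^T,\quad s=(1/\cos\theta,1/\sin\theta)^T,\quad p_1=-p_2=(-\sin\theta,\cos\theta)^T,\quad\delta=0.$$

Then $(p,\delta)\in\mathcal B$ and $\tilde F(x,s)=G(p,\delta)=(\sin\theta,\cos\theta)^T$. Thus $(\tilde P)$ and $(P^*)$ share an open quarter circle of values. None of these values minimizes a positively weighted sum in $(\tilde P)$, since such a sum is strictly concave in $\theta$. The efficient values of $(P)$ lie on the line $y_1+y_2=\sqrt2$, which touches the circle only at $\theta=\pi/4$.

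## 5 Weak, strong and converse duality

**Theorem 2** *If $(x,s)\in\mathcal C$, $(p,\delta)\in\mathcal B$ and $\tilde F(x,s)\le G(p,\delta)$, then equality holds and both points are efficient for their respective problems.*

*Proof* Both vectors are finite, because $f_i>-\infty$ and $g_i<+\infty$. Equality then follows from (4). A point dominating either of the two would form, with the other, a pair contradicting this equality statement. □

We come to the main result.

**Theorem 3** *Let $b$ and $K_2$ be arbitrary, and let the data be regular; for instance, let (S) hold. For $(\bar x,\bar s)\in\mathcal C$ with $y=\tilde F(\bar x,\bar s)\in\mathbb R^m$ the following are equivalent.*

*(i) $(\bar x,\bar s)$ is locally properly efficient for $(\tilde P)$.*

*(ii) Inequality (5) holds for some $\lambda>0$.*

*(iii) $(P^*)$ has an efficient solution $(\bar p,\bar\delta)$ with $G(\bar p,\bar\delta)=\tilde F(\bar x,\bar s)$.*

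*In this case $(\bar x,\bar s)$ is globally efficient.*

*Proof* (i)⇒(ii). Shrink $U$ so that all ratios $s_i/s_j$ are bounded on $U$ by some $R$. Since $h_i=s_iu_i$, inequality (1) gives

$$-h_i\le MR\max_jh_j^+$$

at all points of $\mathcal C\cap U$ where $h=(h_1,\dots,h_m)^T$ is finite. Define

$$\psi(v)=\sum_iv_i+mMR\max_jv_j^+,\qquad v\in\mathbb R^m.$$

This function is sublinear and nondecreasing. Hence $\psi\circ h$ is convex on the convex set of points of $\mathcal C$ where $h$ is finite. It vanishes at $(\bar x,\bar s)$ and is nonnegative nearby, so it is nonnegative on that whole set.

It follows that the convex set

$$W=\{v\in\mathbb R^m:v\ge h(x,s)\text{ for some }(x,s)\in\mathcal C\}$$

does not meet the open convex cone $O=\{v:\psi(v)<0\}$. By separation there is $\lambda$ with $\lambda^Tv\ge0$ on $W$ and $\lambda^Tv<0$ on $O$. Every negative unit vector belongs to $O$, so $\lambda>0$. The inequality on $W$ gives (5).

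(ii)⇒(iii). Theorem 1 provides $(\bar p,\bar\delta)\in\mathcal B$ with $G(\bar p,\bar\delta)\ge y$. Theorem 2 gives equality and the efficiency of both points.

(iii)⇒(i). Choose $\lambda$ with $(\bar p,\bar\delta)\in\mathcal B_\lambda$. By (4), the vectors $u$ of Definition 2 satisfy $\sum_i\lambda_is_iu_i\ge0$. The ratios of the weights $\lambda_is_i$ are bounded for $s$ near $\bar s$, and (1) follows. □

For polyhedral data neither properness nor an interiority condition is needed, and the converse holds as well.

**Theorem 4** *For polyhedral data and every $b$, the problems $(\tilde P)$ and $(P^*)$ have the same set of efficient values.*

*Proof* Given $y\in\mathbb R^m$, define $\bar h$ and $\bar{\mathcal C}$ as in the proof of Theorem 1, and consider the polyhedral cones

$$E=\{(x,s,v):(x,s)\in\bar{\mathcal C},\ \bar h(x,s)\le v\},\qquad E_0=\{(x,s,v)\in E:v\le0\}.$$

Let $y=\tilde F(\bar x,\bar s)$ be efficient and let $(x,s,v)\in E_0$. Then $(\bar x+x,\bar s+s)\in\mathcal C$, and sublinearity gives $h(\bar x+x,\bar s+s)\le v\le0$. Efficiency forces $v=0$. Thus the minimum of $\mathbf 1^Tv$ over $E_0$ is zero. Linear programming duality gives $\mu\ge0$ with $(\mathbf 1+\mu)^Tv\ge0$ on $E$. This implies (5) with $\lambda=\mathbf 1+\mu$. By Theorems 1 and 2, $y$ is an efficient value of $(P^*)$.

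Conversely, let $y=G(p,\delta)$ be efficient, with $(p,\delta)\in\mathcal B_\lambda$. Suppose that some coordinate $s_j$ vanishes throughout $E_0$. Linear programming duality gives $\mu\ge0$ with $\mu^Tv\ge s_j$ on $E$. Adding (4), we obtain

$$\sum_i(\lambda_i+\mu_i)h_i(x,s)\ge s_j\quad\text{on }\mathcal C.$$

This is (5) for the weight $\lambda+\mu$, with $y_j$ increased by $1/(\lambda_j+\mu_j)$. By Theorem 1 it contradicts the efficiency of $y$.

Hence for each $j$ some point of $E_0$ has $s_j>0$. The sum of these points yields $(x,s)\in\mathcal C$ with $\tilde F(x,s)\le y$. Theorem 2 completes the proof. □

Now consider the ray case. Let $\hat f_i$ equal $f_i$ on $\mathcal A$ and $+\infty$ elsewhere. Every dual value satisfies $g_i\le\hat f_i(0)$. Indeed, if $0\in\mathcal A$, then $\delta_i^Tb\ge0$, and $-f_i^*(p_i)\le f_i(0)$ always holds. The next theorem shows that, for closed level-bounded objectives, there is no gap strictly below this bound.

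**Theorem 5** *Let $b=0$ or $K_2=K_1$, and let the data be regular. Suppose that each $f_i$ is lower semicontinuous and has bounded level sets on $\mathcal A$. For every $y\in\mathbb R^m$ with $y_i<\hat f_i(0)$ for all $i$, exactly one of the following holds.*

*(I) $\tilde F(x,s)\le y$ for some $(x,s)\in\mathcal C$.*

*(II) $G(p,\delta)>y$ for some $(p,\delta)\in\mathcal B$.*

*In particular, such a $y$ is an efficient value of $(P^*)$ if and only if it is a locally properly efficient value of $(\tilde P)$.*

*Proof* By Theorem 2 the alternatives exclude each other.

Define $\hat h_i$ like $h_i$, with $\hat f_i$ in place of $f_i$, and take its closure. At $s_i=0$ it equals the recession function of $\hat f_i$ [16, Corollary 8.5.2]. Since the level sets are bounded, this value is positive for $x\ne0$. The closed convex function $\max_i\hat h_i$, restricted to $\mathbb R^n\times\Delta$, is proper by (A2) and has no direction of recession. It therefore attains its minimum $\alpha$ at some $(x,s)$ [16, Theorem 27.2].

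Suppose $\alpha\le0$. Then $x\ne0$, since $\hat h_i(0,s)=s_i(\hat f_i(0)-y_i)>0$ whenever $s_i>0$. It follows that no $s_i$ vanishes. By Remark 1(b), alternative (I) holds.

Suppose $\alpha>0$. Separate the convex set of all $v\in\mathbb R^m$ with $v\ge\hat h(x,s)$ for some $(x,s)\in\mathbb R^n\times\Delta$ from $\{v:v<\alpha\mathbf 1\}$. We get $\mu\in\Delta$ with $\mu^Th\ge\alpha$ at all points of $\mathcal C$ where $s\in\Delta$ and $h$ is finite. The $\hat f_i$ are bounded below, so $\sum_ih_i$ is bounded below at these points. For small $\eta>0$, the weight $\lambda=\mu+\eta\mathbf 1>0$ thus satisfies $\lambda^Th\ge\alpha/2$ there. By homogeneity,

$$\sum_i\lambda_ih_i(x,s)\ge\frac\alpha2\sum_is_i\quad\text{on }\mathcal C.$$

This is (5) with $y_i+\alpha/(2\lambda_i)$ in place of $y_i$, and Theorem 1 gives (II).

If $y$ is an efficient dual value, (II) fails. Then (I) holds, with equality by Theorem 2. The last assertion now follows from Theorem 3. □

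## 6 Strong duality for the original problem

Theorem 3 identifies the exact role of the hypothesis $b\ne0$.

**Theorem 6**

*(a) For regular data, a point $\bar x\in\mathcal A$ with $F(\bar x)$ finite is matched if and only if $(\bar x,\mathbf 1)$ is locally properly efficient for $(\tilde P)$. A matched point is properly efficient, and the matching dual solution is efficient.*

*(b) Let the data be regular, and suppose that for every finite value $y$ of $(\tilde P)$ there is $x\in\mathcal A$ with $F(x)\le y$. Then every properly efficient point of $(P)$ is matched. This applies in particular if $b\notin\operatorname{span}K_2$.*

*(c) Let $m\ge2$ and $b\in\operatorname{span}K_2$, and suppose that some $x'\in K_0\setminus\{0\}$ satisfies $Ax'+b\in-\operatorname{int}K_1$. Then there are strongly convex quadratic objectives for which no point is matched.*

*Proof* (a) Apply Theorems 2 and 3. Inequality (5) with $s=\mathbf 1$ gives proper efficiency.

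(b) If $\bar x$ minimizes $\lambda^TF$ with $\lambda>0$, the assumption shows that $(\bar x,\mathbf 1)$ minimizes $\lambda^T\tilde F$. Hence (1) holds and (a) applies. The last statement follows from Remark 1(a).

(c) Write $b=w-w'$ with $w,w'\in K_2$. For small $\varepsilon>0$ the vector $z=-(Ax'+b)-\varepsilon w$ lies in $K_1$. Put $s_1=1$ and $s_i=1+\varepsilon$ for $i\ge2$. Then $Ax'+z+s_ib$ equals $-\varepsilon w$ or $-\varepsilon w'$, so $(x',s)\in\mathcal C$.

Let $f_i(x)=\|x-x'/s_i\|^2$. Then $\tilde F(x',s)=0$, whereas $F(x)\ge0$ and $F(x)\ne0$ for every $x$. By Theorem 2 no $F(x)$ is a dual value. □

*Remark 2*

(a) For $K_2=\{0\}$, part (b) contains [17, Theorem 4]. Other choices sharpen its conclusion. If $K_1=\mathbb R^l_+$ and $b_j\ne0$, take $K_2=\{w\ge0:w_j=0\}$. Then all entries of every $\bar\delta_i$, except possibly the $j$-th, are nonpositive.

(b) Part (b) also covers problems with $b=0$. Let $c^Tx>0$ on $\mathcal A\setminus\{0\}$, and let $f_i(x)=c^Tx-\log u_i(x)$, with $u_i$ concave and positively homogeneous and $f_i=+\infty$ where $u_i\le0$. On each ray of $\mathcal A$ on which they are finite, all these objectives are minimized where $c^Tx=1$. For regular data, every properly efficient point is therefore matched.

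Strong duality at one point at least is called local strong duality in [17]. The following sufficient condition for it includes the case $b=0$.

**Theorem 7** *Assume (A1) and $0\in\mathcal A$. Let the $f_i$ be finite on $\mathbb R^n$, with bounded level sets on $\mathcal A$. Suppose that, whenever $x$ minimizes $\lambda^TF$ over $\mathcal A$ for some $\lambda\in\Delta$ with a zero component, there are $j$ and $\tau\in[0,1)$ with $f_j(\tau x)<f_j(x)$. Then some properly efficient point is matched.*

*Proof* Choose a closed ball whose interior contains every $x\in\mathcal A$ with $f_i(x)\le f_i(0)$ for some $i$. Let $X$ be its intersection with $\mathcal A$. Let $\Pi$ be a compact convex set containing all subgradients of the $f_i$ at points of $X$. To $(x,\lambda,p)\in X\times\Delta\times\Pi^m$ assign the set

$$\operatorname*{argmin}_{x'\in X}\sum_i\lambda_ip_i^Tx'\ \times\ \operatorname*{argmax}_{\lambda'\in\Delta}\sum_i\lambda_i'p_i^Tx\ \times\ \prod_i\partial f_i(x).$$

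This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\bar x,\lambda,p)$. Put $q=\sum_i\lambda_ip_i$.

Since $0\in X$, we have $q^T\bar x\le0$, and hence $\lambda^TF(\bar x)\le\lambda^TF(0)$. So $\bar x$ lies in the interior of the ball. It therefore minimizes $q^Tx$, and consequently $\lambda^TF$, over all of $\mathcal A$.

The choice of $\lambda$ gives $p_j^T\bar x\le q^T\bar x\le0$ for every $j$. Thus $f_j(\tau\bar x)\ge f_j(\bar x)$ for all $j$ and all $\tau\le1$. By hypothesis $\lambda>0$, and so $p_j^T\bar x=q^T\bar x$ for every $j$.

For $(x,s)\in\mathcal C$, the point $x/\lambda^Ts$ is a convex combination of the points $x/s_i$ and lies in $\mathcal A$. Therefore

$$\sum_i\lambda_is_i\big(f_i(x/s_i)-f_i(\bar x)\big)\ge\sum_i\lambda_ip_i^T(x-s_i\bar x)=(\lambda^Ts)\,q^T\Big(\frac{x}{\lambda^Ts}-\bar x\Big)\ge0.$$

Condition (A2) holds because the $f_i$ are finite. Theorems 3 and 6(a) give the assertion. □

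Example 1 satisfies these hypotheses and has exactly one matched point.

## 7 Optimality conditions

The following conditions require no constraint qualification. For regular data, Theorem 3 shows that they can be satisfied exactly at the locally properly efficient points of $(\tilde P)$.

**Theorem 8** *Let $(\bar x,\bar s)\in\mathcal C$ and $(p,\delta)\in\mathcal B_\lambda$ with $\lambda>0$. Then $\tilde F(\bar x,\bar s)=G(p,\delta)$ if and only if, for $i=1,\dots,m$,*

*(i) $p_i\in\partial f_i(\bar x/\bar s_i)$,*

*(ii) $p_i^T\bar x+\bar s_i\delta_i^Tb=0$.*

*In this case complementary slackness holds, that is, every term on the right of (2) vanishes.*

*Proof* Suppose the values agree. Multiply (3) by $\lambda_i$ and sum over $i$. By (2) and Young's inequality, all brackets and all terms on the right of (2) vanish. The vanishing of the brackets is (i), and then (3) gives (ii). Conversely, (i) and (ii) make the right side of (3) zero. □

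For $b\ne0$ and $K_2=\{0\}$, the equations (ii) can be arranged by the choice of $\delta$ once their weighted sum holds. For $b=0$ they become the bilinear equations $p_i^T\bar x=0$. We show finally that this nonlinearity cannot be avoided. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of systems of polynomial equations and inequalities. It contains NP.

**Theorem 9** *Let $K_0=\mathbb R^n$, $K_1=\mathbb R^l_+$ and $K_2=\{0\}$. Let $A$ and $b$ be rational, and let each $f_i$ be given as a maximum of finitely many rational affine functions. Whether a matched point exists can be decided in polynomial time if $b\ne0$. For $b=0$ this question is $\exists\mathbb R$-complete, even under (S).*

*Proof* Let $b\ne0$. If $\mathcal A=\emptyset$, the answer is negative. Otherwise the matched points are the efficient ones, by Theorem 4 and Remark 1(a). Find $x_0\in\mathcal A$ and solve the linear program of minimizing $\mathbf 1^TF(x)$ subject to $x\in\mathcal A$ and $F(x)\le F(x_0)$. Any solution is efficient. If the program is unbounded, a recession direction improves every feasible point, and no point is efficient.

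Let $b=0$. Writing each $p_i$ as a convex combination of active slopes turns the conditions of Theorem 8 into a polynomial system. So the question belongs to $\exists\mathbb R$.

By [1] it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms

$$\xi_j=1,\qquad\xi_i+\xi_j=\xi_k,\qquad\xi_j\xi_k=1$$

has a solution in $[\frac12,2]^d$. We may assume that its linear equations have a solution $\xi^0$ in this box, since linear programming can test this.

*Construction.* Use the variables $\xi$, $\tau$, and a separate pair $(v,w)$ for each product equation. The constraints are

$$\tau/2\le\xi_j\le2\tau,\qquad|v|\le\tau/10,\qquad|w|\le\tau/10.$$

They are homogeneous and strictly feasible. The objectives are $|\tau-1|$, the function $|\xi_j-\tau|$ or $|\xi_i+\xi_j-\xi_k|$ for each linear equation, and the following four functions for each equation $\xi_j\xi_k=1$:

$$f^1=\xi_j+v+3(w-\tau+1)^+,\qquad f^3=-\xi_j+3|\tau-1|,$$

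$$f^2=\xi_k-w+3(-v-\tau+1)^+,\qquad f^4=-\xi_k+3|\tau-1|.$$

*A matched point solves the system.* Let $x$ be matched. By Theorem 8 and (2) there are subgradients $p_i$ with $p_i^Tx=0$ and weights $\lambda>0$ such that $q=\sum_i\lambda_ip_i$ is nonnegative on $\mathcal A$.

The origin is dominated by the point with $\xi=\xi^0$, $\tau=1$ and all $v=w=0$. Hence $x\ne0$, and so $\tau>0$. For the objective $|\tau-1|$, the equation $p_i^Tx=0$ forces $\tau=1$. For the absolute value of a linear form, $p_i^Tx$ equals the objective value, so all linear equations hold.

A subgradient of $f^1$ at $x$ has $(v,w)$-part $(1,3\theta)$, where $\theta\in[0,1]$, and $\theta\in\{0,1\}$ unless $w=0$. Its orthogonality to $x$ means

$$\xi_j+v=3\theta(1-w).$$

The left side lies in $[0.4,2.1]$, while $3(1-w)\ge2.7$. Thus $0<\theta<1$ and $w=0$. In the same way, the subgradient of $f^2$ has $(v,w)$-part $(-3\theta',-1)$ with $\xi_k-w=3\theta'(1+v)$, and this forces $v=0$. The two parts are therefore $(1,\xi_j)$ and $-(\xi_k,1)$.

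The bounds on $v$ and $w$ are inactive and $q^Tx=0$, so the $(v,w)$-part of $q$ vanishes. No other objective involves this pair. Hence $(1,\xi_j)$ and $(\xi_k,1)$ are proportional, which means $\xi_j\xi_k=1$.

*A solution gives a matched point.* Let $\xi$ solve the system, and take $\tau=1$ and all $v=w=0$. Identifying subgradients with linear forms in variables $(\xi',v',w',\tau')$, choose for $f^1,\dots,f^4$ respectively

$$\xi_j'+v'+\xi_j(w'-\tau'),\qquad\xi_k'-w'-\xi_k(v'+\tau'),\qquad-\xi_j'+\xi_j\tau',\qquad-\xi_k'+\xi_k\tau'.$$

Each form vanishes at the chosen point, and their combination with weights $1,\xi_j,1,\xi_j$ is zero. For all other objectives take the subgradient $0$ and the weight $1$. With $\delta=0$ this is a point of $\mathcal B$ satisfying the conditions of Theorem 8. □

## References

1. Abrahamsen M, Adamaszek A, Miltzow T (2022) The art gallery problem is $\exists\mathbb R$-complete. J. ACM 69(1): Article 4
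2. Boţ RI, Grad SM, Wanka G (2009) Duality in Vector Optimization. Springer, Berlin
3. Boţ RI, Grad SM, Wanka G (2012) Classical linear vector optimization duality revisited. Optim. Lett. 6: 199-210
4. Boţ RI, Wanka G (2004) An analysis of some dual problems in multiobjective optimization (I), (II). Optimization 53: 281-300, 301-324
5. Boţ RI, Wanka G (2006) An alternative formulation for a new closed cone constraint qualification. Nonlinear Anal. 64: 1367-1381
6. Che YK, Kim J, Kojima F, Ryan CT (2020) Characterizing Pareto optima: sequential utilitarian welfare maximization. arXiv:2008.10819
7. Dinkelbach W (1967) On nonlinear fractional programming. Management Sci. 13: 492-498
8. Egudo RR (1988) Multiobjective fractional duality. Bull. Austral. Math. Soc. 37: 367-378
9. Elliott M, Golub B (2019) A network approach to public goods. J. Polit. Econ. 127: 730-776
10. Foley DK (1970) Lindahl's solution and the core of an economy with public goods. Econometrica 38: 66-72
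11. Gale D, Kuhn HW, Tucker AW (1951) Linear programming and the theory of games. In: Koopmans TC (ed.) Activity Analysis of Production and Allocation. Wiley, New York, pp. 317-329
12. Geoffrion AM (1968) Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. 22: 618-630
13. Hamel AH, Heyde F, Löhne A, Tammer C, Winkler K (2004) Closing the duality gap in linear vector optimization. J. Convex Anal. 11: 163-178
14. Isermann H (1978) On some relations between a dual pair of multiple objective linear programs. Z. Oper. Res. 22: 33-41
15. Liu M, Pataki G (2018) Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. Math. Program. 167: 435-480
16. Rockafellar RT (1970) Convex Analysis. Princeton University Press, Princeton
17. Wanka G, Boţ RI (2001) Multiobjective duality for convex-linear problems II. Math. Methods Oper. Res. 53: 419-433
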